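# A Short Proof of the Adaptive Rate of High-Dimensional Importance-Weighted Information Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Imori and Ing (2025) studied the importance-weighted orthogonal greedy algorithm (IWOGA), stopped by the high-dimensional importance-weighted information criterion (HDIWIC). They showed that it adapts to unknown sparsity in misspecified regression under covariate shift. Their proof builds on a separate convergence theorem for IWOGA. This article gives a short proof that starts from the moment assumptions. After a concentration bound, a single inequality for the training loss controls both the greedy path and the selected model. The argument also removes an $\ell_1$ condition on the covariance matrix of the inputs.

## 1 Introduction

A regression model is often fitted on one population and used on another. Under covariate shift, the two populations have different input distributions but the same conditional distribution of the response. If the model is misspecified, least squares then estimates the wrong linear predictor. The usual remedy is to weight the training sample by the ratio of the input densities (Shimodaira, 2000).

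For high-dimensional inputs, Imori and Ing (2025) combined trimmed weights with the orthogonal greedy algorithm (OGA), and proposed HDIWIC for stopping the resulting algorithm, IWOGA. Cao, Imori and Ing (2025), hereafter CII, proved that IWOGA+HDIWIC attains the rate that balances squared bias and variance, although the sparsity level is unknown.

Their proof follows Ing (2020). It imports from Imori and Ing (2025) a bound on the population bias along the greedy path. With eleven supporting lemmas, it then rules out stopping too early, rules out stopping too late, and bounds the error in between. It requires the population regression coefficients of each input on small sets of other inputs to be bounded in $\ell_1$. Without covariate shift, Stankewitz (2024) obtained a direct oracle inequality for the empirical risk of early-stopped OGA. His bounds for the population risk, however, again use Ing's bias and variance estimates and the same $\ell_1$ condition.

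The present proof works with the training loss $Q(J)$ of a fitted model $J$, measured relative to the training loss of the target predictor. Let $R(J)$ be the prediction error of the fit, $d_n$ the accuracy of the weighted sample moments, and $\rho_n$ the desired rate. The key inequality is

$$
Q(J)\ \ge\ \tfrac12R(J)-C\,(\sharp J\,d_n^2+\rho_n). \tag{1.1}
$$

We use it twice. Along the greedy path, it yields a recursion for $Q$ alone, so that $Q=O(\rho_n)$ at a deterministic iteration $m$. At the selected model, it turns one comparison with iteration $m$ into the theorem. No population version of the algorithm, population regression on a submodel, bias–variance decomposition or preliminary localization of the stopping time is needed.

The ingredients have precedents.

- Following the excess squared residual norm along the OGA path is the method of Barron, Cohen, Dahmen and DeVore (2008, Theorem 2.3), which extends DeVore and Temlyakov (1996) and gives the rate $1/m$.
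- Bounding the omitted coefficients by a power of the error, to obtain a faster recursion, is taken from the population analysis of Ing (2020).
- Controlling a Gram matrix through its entries and an $\ell_1$ norm is familiar from the Lasso (van de Geer and Bühlmann, 2009).
- Comparison with one fixed model is standard for penalized criteria (Barron, Birgé and Massart, 1999).

What is added here is that (1.1) lets the faster recursion run directly on the noisy training loss, and that the same inequality then handles the criterion.

Section 2 describes the procedure and states the main result. Section 3 treats unweighted OGA. Section 4 contains the proofs; that of the main result is complete by Section 4.2.

## 2 Convergence rate of IWOGA + HDIWIC

### 2.1 Setting, notation and assumptions

Let $y$ be the response and $\boldsymbol x=(x_1,\dots,x_p)^\top$ the input, with $p=p_n$. Put $x_0=1$ and $J_F=\{1,\dots,p\}$. We write $E$ and $E^{tr}$ for expectations under the test and training laws, which may depend on $n$. Both laws have the same conditional distribution of $y$ given $\boldsymbol x$. The input densities have a common support, on which $w=f^{te}/f^{tr}$ is positive and finite. Thus $E^{tr}[wg]=E[g]$ for functions $g(\boldsymbol x,y)$.

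Let $y^{te}(\boldsymbol x)=\alpha+\boldsymbol\beta^\top\boldsymbol x$ be the best linear predictor under the test law, and put $\varepsilon=y-y^{te}(\boldsymbol x)$. Then $E[x_i\varepsilon]=0$ for $0\le i\le p$, but $E[\varepsilon\mid\boldsymbol x]$ need not vanish. We use the following conditions from CII.

**(C1)** $p\to\infty$, and $\log p=O(n^\gamma)$ for some $\gamma\in(0,1)$.

**(C2)** For some $\theta_0>0$ and $\eta\in(0,2]$, both $E\exp(\theta_0|\varepsilon|^\eta)$ and $\max_{0\le i,j\le p}E\exp(\theta_0|x_ix_j|)$ are $O(1)$.

**(C3)** $E[w^q]=O(1)$ for some $q>0$.

**(C4)** The training observations $(\boldsymbol x_t,y_t)$, $1\le t\le n$, are i.i.d.

**(C5)** $\|\boldsymbol\beta\|_2=O(1)$, and for some $\xi\ge0$ and $C_\xi>0$,

$$
\|\boldsymbol\beta_J\|_1\le C_\xi\|\boldsymbol\beta_J\|_2^{2\xi/(1+2\xi)}\quad\text{for all }J\subset J_F\qquad(0^0=1).
$$

We also assume that the test covariance matrix $\boldsymbol\Sigma^{te}$ of $\boldsymbol x$ and the error are nondegenerate:

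$$
\lambda_{\min}(\boldsymbol\Sigma^{te})\ge\lambda\quad\text{for a constant }\lambda\in(0,1], \tag{2.1}
$$

$$
\liminf_{n\to\infty}E[\varepsilon^2]>0. \tag{2.2}
$$

Condition (2.2) is implicit in CII. Their proof uses a limiting error variance $\sigma^2$, and its Step II requires the residual variance to stay away from zero. Section 4.4 shows that the theorem is false without this condition.

CII make three further assumptions that we do not need: a bound on $|\alpha|$, a tail bound on the training noise, and the $\ell_1$ condition

$$
\max_{1\le\sharp J\le K_n,\ j\notin J}\big\|(\boldsymbol\Sigma^{te}_{J,J})^{-1}\boldsymbol\Sigma^{te}_{J,j}\big\|_1=O(1), \tag{2.3}
$$

with $K_n$ as below.

Set $c_n=(\log p/n)^{1/2}$ and $\ell_n=(\log n)^{1/\eta+1/2}$. For constants $M_w>0$ and $M_\eta\ge1/\eta+1/2$, define

$$
(d_n,\ b_n)=
\begin{cases}
\big(c_n^{2q/(1+q)}\ell_n,\ \ M_wc_n^{-2/(1+q)}\big),&0<q\le1,\\[2pt]
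\big(c_n,\ \ M_wc_n^{-1}(\log n)^{-M_\eta}\big),&q>1.
\end{cases}
$$

By (C1), $d_n\to0$. Put $K_n=M_kd_n^{-1}$ for a constant $M_k>0$, and $\rho_n=d_n^{(1+2\xi)/(1+\xi)}$.

The trimmed importance $v=\min\{w,b_n\}$ defines

$$
\langle f,g\rangle_n=\frac1n\sum_{t=1}^nv(\boldsymbol x_t)f(\boldsymbol x_t,y_t)g(\boldsymbol x_t,y_t),\qquad\|f\|_n^2=\langle f,f\rangle_n .
$$

CII divide the weights by their average. This common factor changes neither the fits nor the selected models, so we omit it. For $J\subset J_F$, let $\hat y(\cdot|J)$ minimize $\|y-f\|_n$ over the span of $x_0$ and $\{x_j:j\in J\}$. Its residual and prediction error are

$$
r_J=y-\hat y(\cdot|J),\qquad R(J)=E_n\big[(y^{te}(\boldsymbol x)-\hat y(\boldsymbol x|J))^2\big],
$$

where $E_n$ integrates over an independent test input with the data held fixed.

IWOGA is OGA for this inner product. It starts from $\hat J_0=\emptyset$ and obtains $\hat J_{k+1}$ by adding to $\hat J_k$ an index $j\notin\hat J_k$ that maximizes

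$$
|\langle r_{\hat J_k},x_j\rangle_n|/\hat s_j,\qquad\hat s_j=\min_{u\in\mathbb R}\|x_j-u\|_n .
$$

If no index is left, the model stays at $J_F$. The choice of normalization is immaterial (Remark 4.1). Finally, $\hat k$ minimizes $\mathrm{HDIWIC}(\hat J_k)$ over $1\le k\le K_n$, where

$$
\mathrm{HDIWIC}(J)=\big(1+s_a(\sharp J+1)d_n^2\big)\|r_J\|_n^2 .
$$

### 2.2 Main results

**Theorem 2.1.** *Assume (C1)–(C5), (2.1) and (2.2). If $M_k$ is sufficiently small and $s_a$ is sufficiently large, there is a constant $C^*$ such that*

$$
P\Big(R(\hat J_{\hat k})+\sharp\hat J_{\hat k}\,d_n^2\le C^*d_n^{\frac{1+2\xi}{1+\xi}}\Big)\to1 .
$$

In particular $R(\hat J_{\hat k})=O_p(\rho_n)$, which is the main theorem of CII (their Theorem 2.2). The same proof covers estimated weights.

**Theorem 2.2.** *Theorem 2.1 remains true when the procedure uses an estimate $\hat v\ge0$ in place of $v$, provided that $\Delta_t=\hat v(\boldsymbol x_t)-v(\boldsymbol x_t)$ satisfies $n^{-1}\sum_t\Delta_t\varepsilon_t^2=o_p(1)$ and, for some constant $C$,*

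$$
P\Big(\max_{0\le i,j\le p}\Big|\frac1n\sum_t\Delta_tx_{ti}x_{tj}\Big|+\max_{0\le i\le p}\Big|\frac1n\sum_t\Delta_tx_{ti}\varepsilon_t\Big|\le Cd_n\Big)\to1 .
$$

This corresponds to Theorem 2.3 of CII. Here the training error is read as $\varepsilon_t=y_t-y^{te}(\boldsymbol x_t)$, as their decomposition of the residual variance requires under misspecification.

## 3 Convergence rate of OGA + HDIC

Weighting is unnecessary when the linear model is correct. Let OGA+HDIC denote the procedure above with $v\equiv1$ and $c_n$ in place of $d_n$. The error $R$ is still measured under the test law. Write $\boldsymbol\mu^{tr}$ and $\boldsymbol\mu^{te}$ for the input means and $\boldsymbol\Sigma^{tr}$ for the training covariance matrix.

**Theorem 3.1.** *Suppose that $E[y\mid\boldsymbol x]=\alpha+\boldsymbol\beta^\top\boldsymbol x$ and $\max_jE[x_j^2]=O(1)$. Assume (C1), (C4) and (C5), and assume (C2), (2.1) and (2.2) for the training law. For sufficiently small $M_k$ and sufficiently large $s_a$, OGA+HDIC satisfies*

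$$
R(\hat J_{\hat k})=O_p\big(c_n^{2\xi/(1+\xi)}\big).
$$

*If, in addition, $\|\boldsymbol\mu^{te}-\boldsymbol\mu^{tr}\|_2$ and $\|\boldsymbol\Sigma^{te}-\boldsymbol\Sigma^{tr}\|_2$ are bounded, then $R(\hat J_{\hat k})=O_p\big(c_n^{(1+2\xi)/(1+\xi)}\big)$.*

This recovers Theorem 3.2 of CII without the training analogue of (2.3).

## 4 Proofs of Theorems 2.1, 2.2 and 3.1

Throughout, $n$ is large, and we drop the subscript from $b_n,c_n,d_n,\ell_n,\rho_n$. The letter $C$ denotes positive constants that do not depend on $n$, on $s_a$, or on any running index.

The test means of the inputs are bounded by (C2). Subtracting them changes none of the fitted functions, residuals or greedy scores. We therefore assume $E[x_j]=0$ for $j\ge1$. Put $\boldsymbol z=(x_0,\dots,x_p)^\top$. Then $\boldsymbol\Gamma=E[\boldsymbol z\boldsymbol z^\top]=\operatorname{diag}(1,\boldsymbol\Sigma^{te})$ has bounded entries and smallest eigenvalue at least $\lambda$. Writing $|\cdot|_s$ for the $L^s$ norm under the test law, (C2) gives

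$$
|x_i|_s\le C\sqrt s,\qquad|\varepsilon|_s\le Cs^{1/\eta}\qquad(s\ge1). \tag{4.1}
$$

### 4.1 Three lemmas

The first lemma is the only probabilistic step. Its proof is the usual Bernstein argument with truncation.

**Lemma 4.1.** *Under (C1)–(C4), $\|\varepsilon\|_n^2=E[\varepsilon^2]+o_p(1)$. Moreover, for some constant $B\ge1$, with probability tending to one,*

$$
\max_{0\le i,j\le p}|\langle x_i,x_j\rangle_n-\Gamma_{ij}|\le Bd,\qquad\max_{0\le i\le p}|\langle x_i,\varepsilon\rangle_n|\le Bd. \tag{4.2}
$$

*Proof.* Put $L=\log n\le\ell$. The definitions and (C1) give

$$
b\to\infty,\qquad b=o(n),\qquad b^{1/L}\le3,\qquad b\ell\le M_wd/c^2,\qquad\ell b^{-q}\le Cd .
$$

Let $\bar\varepsilon=\varepsilon\,1\{|\varepsilon|^\eta\le4L/\theta_0\}$. By (C2), the test probability of $\bar\varepsilon\ne\varepsilon$ is $O(n^{-4})$, so Cauchy–Schwarz gives $|\varepsilon-\bar\varepsilon|_2\le C/n$. Let $Z$ be any of the $O(p^2)$ products $x_ix_j$ and $x_i\bar\varepsilon$. By (4.1), $|Z|_s$ is bounded for each fixed $s$, and $|Z|_{sL}\le Cs\ell$ for all $s\ge1$.

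*Bias.* By Hölder's and Markov's inequalities and (C3),

$$
|E^{tr}[vZ]-E[Z]|\le E\big[|Z|1\{w>b\}\big]\le|Z|_L(Cb^{-q})^{1-1/L}\le Cd .
$$

*Fluctuation.* For integers $s\ge2$, we have $E^{tr}|vZ|^s\le b^{s-2}E[v|Z|^s]$. If $q\le1$, then $(v/b)^{L/(L-1)}\le(w/b)^q$, and Hölder's inequality gives

$$
E^{tr}|vZ|^s\le b^{s-1}(Cb^{-q})^{1-1/L}|Z|_{sL}^s\le b^{-1-q}(Csb\ell)^s .
$$

If $q>1$, put $q'=q/(q-1)$. Since $1/q+1/(2q')+1/L\le1$, Hölder's inequality gives

$$
E^{tr}|vZ|^s\le b^{s-2}|w|_q|Z|_{4q'}^2|Z|_{sL}^{s-2}\le C(Csb\ell)^{s-2}.
$$

In the first case $b^{-1-q}\le Cc^2$, and in the second $d=c$. Using $s^s\le3^ss!$, we obtain in both cases a constant $D$ with

$$
E^{tr}|vZ|^s\le s!\,c^2(Dd/c^2)^s\qquad(s\ge2).
$$

For $\tau=\pm c^2/(2Dd)$, expanding the exponential now yields $E^{tr}\exp(\tau vZ)\le\exp(\tau E^{tr}[vZ]+c^2/2)$. Hence

$$
P\big(|\langle Z,1\rangle_n-E^{tr}[vZ]|>6Dd\big)\le2\exp(nc^2/2-3nc^2)=2p^{-5/2}.
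$$

By a union bound, with probability tending to one, $|\langle Z,1\rangle_n-E[Z]|\le Cd$ for every $Z$. This includes the first part of (4.2).

*Removing the truncation.* Since $E[x_i\varepsilon]=0$, we have $|E[x_i\bar\varepsilon]|\le C/n$. The mean of $\|\varepsilon-\bar\varepsilon\|_n^2$ is at most $|\varepsilon-\bar\varepsilon|_2^2$, so

$$
\max_i|\langle x_i,\varepsilon-\bar\varepsilon\rangle_n|\le\max_i\|x_i\|_n\,\|\varepsilon-\bar\varepsilon\|_n=O_p(1/n).
$$

As $1/n=o(d)$, the second part of (4.2) follows.

Finally, the mean of $\|\varepsilon\|_n^2$ is within $E[\varepsilon^21\{w>b\}]\le Cb^{-q/2}$ of $E[\varepsilon^2]$, and its variance is at most $bE[\varepsilon^4]/n\to0$. ∎

By (2.2), after enlarging $B$, the event

$$
\mathcal A_n=\big\{\text{(4.2) holds and }B^{-1}\le\|\varepsilon\|_n^2\le B\big\}
$$

has probability tending to one. Fix $M_k\le\lambda/(16B)$. The rest of the argument is deterministic and takes place on $\mathcal A_n$. There, $\|\boldsymbol u^\top\boldsymbol z\|_n^2\ge(\lambda-2BM_k)\|\boldsymbol u\|_2^2$ whenever $\boldsymbol u$ has at most $2K_n$ nonzero entries. So the fits are unique and the $\hat s_j$ are bounded away from zero.

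For a model $J$, define $\boldsymbol\delta=\boldsymbol\delta(J)\in\mathbb R^{p+1}$, $h_J$ and $Q(J)$ by

$$
h_J=\hat y(\cdot|J)-y^{te}=\boldsymbol\delta^\top\boldsymbol z,\qquad Q(J)=\|r_J\|_n^2-\|\varepsilon\|_n^2 .
$$

Then $r_J=\varepsilon-h_J$ and $R(J)=\boldsymbol\delta^\top\boldsymbol\Gamma\boldsymbol\delta\ge\lambda\|\boldsymbol\delta\|_2^2$. Put $a=\xi/(1+2\xi)\in[0,1/2)$, so that $\rho=d^{1/(1-a)}$. Since $\delta_j=-\beta_j$ for $j\in J^c=J_F\setminus J$, (C5) gives

$$
\|\boldsymbol\beta_{J^c}\|_1\le C\min\{1,R(J)^a\}. \tag{4.3}
$$

**Lemma 4.2.** *There is a constant $C_1$ such that, on $\mathcal A_n$,*

$$
Q(J)\ge\tfrac12R(J)-C_1(\sharp J\,d^2+\rho)\qquad\text{whenever }1\le\sharp J\le K_n .
$$

*Proof.* Write $k=\sharp J$ and $R=R(J)$. Cauchy–Schwarz on the $k+1\le2k$ coordinates in $\{0\}\cup J$ gives

$$
\|\boldsymbol\delta\|_1\le\sqrt{2kR/\lambda}+\|\boldsymbol\beta_{J^c}\|_1 . \tag{4.4}
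$$

By (4.3), $\|\boldsymbol\beta_{J^c}\|_1$ and its square are both at most $CR^a$. Also $4Bdk/\lambda\le1/4$. Therefore (4.2) yields

$$
\begin{aligned}
Q(J)=\|h_J\|_n^2-2\langle h_J,\varepsilon\rangle_n
&\ge R-Bd\|\boldsymbol\delta\|_1^2-2Bd\|\boldsymbol\delta\|_1\\
&\ge\tfrac34R-Cd\sqrt{kR}-CdR^a .
\end{aligned}
$$

By Young's inequality, the two subtracted terms are at most $R/8+Ckd^2$ and $R/8+C\rho$, respectively. ∎

Now fix the iteration

$$
m=\lfloor M_kd^{-1/(1+\xi)}\rfloor,\qquad\text{for which}\quad2\le m\le K_n\quad\text{and}\quad md^2\le\rho .
$$

**Lemma 4.3.** *There is a constant $C_2$ such that $Q(\hat J_m)\le C_2\rho$ on $\mathcal A_n$.*

*Proof.* The sequence $Q_k=Q(\hat J_k)$ is nonincreasing. We may assume that $Q_m>\rho$. Then Lemma 4.2 gives, for $1\le k\le m$,

$$
R(\hat J_k)\le2Q_k+4C_1\rho\le CQ_k . \tag{4.5}
$$

Fix $1\le k<m$, and write $J=\hat J_k$ and $G=\max_{1\le j\le p}|\langle r_J,x_j\rangle_n|$. The residual $r_J$ is orthogonal to $x_0$ and to every $x_j$ with $j\in J$. Using $\varepsilon=r_J+h_J$, and then (4.3) and (4.5),

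$$
Q_k=-2\langle r_J,h_J\rangle_n-\|h_J\|_n^2\le2\sum_{j\in J^c}\beta_j\langle r_J,x_j\rangle_n\le CGQ_k^a .
$$

Let $j^*$ be the next selected index. Refitting reduces the loss at least as much as projecting $r_J$ on the weighted-centered version of $x_{j^*}$. Since $j^*$ has the largest score and every $\hat s_j\le\|x_j\|_n\le C$,

$$
Q_k-Q_{k+1}\ge\langle r_J,x_{j^*}\rangle_n^2/\hat s_{j^*}^2\ge G^2/C . \tag{4.6}
$$

With $\nu=1-2a=1/(1+2\xi)$, the last two displays give $Q_k-Q_{k+1}\ge Q_k^{1+\nu}/C$. By convexity of $u\mapsto u^{-\nu}$,

$$
Q_{k+1}^{-\nu}-Q_k^{-\nu}\ge\nu Q_k^{-1-\nu}(Q_k-Q_{k+1})\ge\nu/C .
$$

Summing over $1\le k<m$ gives $Q_m\le C(m-1)^{-(1+2\xi)}\le C_2\rho$. ∎

**Remark 4.1.** The selection rule enters only through the bound $Q_k-Q_{k+1}\ge G^2/C$. This holds for any rule with $|\langle r_J,x_{j^*}\rangle_n|\ge G/C$. It therefore holds if the scores are divided by the weighted norms of the uncentered inputs, or are not normalized at all.

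### 4.2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Work on $\mathcal A_n$, and write $\hat J=\hat J_{\hat k}$ and $k=\sharp\hat J$. Since $kd^2\le d$, Lemmas 4.2 and 4.3 give

$$
\|r_{\hat J}\|_n^2\ge B^{-1}-C_1(d+\rho)\ge\frac1{2B},\qquad\|r_{\hat J_m}\|_n^2\le B+C_2\rho\le2B .
$$

Subtracting $\|\varepsilon\|_n^2$ from both sides of $\mathrm{HDIWIC}(\hat J)\le\mathrm{HDIWIC}(\hat J_m)$, we obtain

$$
Q(\hat J)+\frac{s_a}{2B}kd^2\le Q(\hat J_m)+2Bs_a(m+1)d^2\le(C_2+4Bs_a)\rho .
$$

Lemma 4.2, applied to $\hat J$, turns this into

$$
\frac12R(\hat J)+\Big(\frac{s_a}{2B}-C_1\Big)kd^2\le(C_1+C_2+4Bs_a)\rho .
$$

The theorem follows for every $s_a>2BC_1$. ∎

*Proof of Theorem 2.2.* The conditions on $\Delta_t$ survive centering, because they include the index $0$ and the means are bounded. Together with Lemma 4.1, they show that $\mathcal A_n$, defined with $\hat v$ and a larger $B$, has probability tending to one. The argument on $\mathcal A_n$ applies to any nonnegative weights. ∎

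### 4.3 Proof of Theorem 3.1

Apply Theorem 2.1 with the training law in both roles and $q=2$. Then $v\equiv1$ and $d=c$, and the inputs are centered at $\boldsymbol\mu^{tr}$. Let $k$ be the size of the selected model and $R^{tr}$ its prediction error under the training law. With probability tending to one, $R^{tr}+kc^2\le C^*\rho$. By (4.3) and (4.4),

$$
\|\boldsymbol\delta\|_1=O_p(\rho/c+\rho^a)=O_p\big(c^{\xi/(1+\xi)}\big).
$$

The test second moments are bounded, so $R(\hat J_{\hat k})\le C\|\boldsymbol\delta\|_1^2$. This proves the first claim.

For the second, write $\boldsymbol\delta=(\delta_0,\boldsymbol\delta_F)$. Then

$$
R(\hat J_{\hat k})=\boldsymbol\delta_F^\top\boldsymbol\Sigma^{te}\boldsymbol\delta_F+\big(\delta_0+\boldsymbol\delta_F^\top(\boldsymbol\mu^{te}-\boldsymbol\mu^{tr})\big)^2\le R^{tr}+C\|\boldsymbol\delta\|_2^2\le CR^{tr}. \qquad ∎
$$

### 4.4 Condition (2.2) cannot be omitted

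This example is not used in the proofs above. It shows that some lower bound on the error variance has to be read into the theorem of CII.

Let the two laws coincide, and take $p=n$ and $q=2$. Then $v\equiv1$ and $d=(\log n/n)^{1/2}$. Put $\pi=1/\log n$ and $H=\log\log n$. Let $A$ be Bernoulli$(\pi)$ and let $\zeta_0,\dots,\zeta_p$ be uniform on $[-\sqrt3,\sqrt3]$, all independent. Define

$$
x_j=(1+HA)^{1/2}\zeta_j\quad(1\le j\le p),\qquad y=(\pi+A)^{1/2}\zeta_0 .
$$

Here $\alpha=0$, $\boldsymbol\beta=\boldsymbol0$, $\boldsymbol\Sigma^{te}=(1+H\pi)\boldsymbol I$ and $E\exp(|x_ix_j|/3)\le E\exp(1+HA)\le6$. All the listed assumptions of CII hold with $\xi=1$, but $E[\varepsilon^2]=2\pi\to0$. We show that $R(\hat J_{\hat k})/d^{3/2}\to\infty$ in probability, for every fixed $s_a$ and every $M_k\le1/(16B)$.

Put $u_t=(1+HA_t)^{1/2}y_t$, $U^2=n^{-1}\sum_tu_t^2$ and $g_j=\langle x_j,y\rangle_n$. With probability tending to one, (4.2) and the following statements hold:

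1. $\|y\|_n^2\le3\pi$ and $U^2\ge H\pi/2$.
2. $\max_{0\le j\le p}|g_j|\le3Ud$.
3. At least $\sqrt n$ indices $j\ge1$ satisfy $|g_j|>Ud/2$.

Chebyshev's inequality gives statement 1 and the bound on $g_0$. Given all the $(A_t,y_t)$, the variables $g_j=n^{-1}\sum_tu_t\zeta_{tj}$, $j\ge1$, are i.i.d. with variance $U^2/n$. Hoeffding's inequality gives $P(|g_j|>3Ud)\le2n^{-3/2}$, hence statement 2. By the Berry–Esseen theorem and statement 1, the distribution function of $\sqrt n\,g_j/U$ is within $C\max_t|u_t|/(\sqrt n\,U)\le Cd$ of the standard normal one. Thus $P(|g_j|>Ud/2)\ge n^{-1/4}$, which gives statement 3.

For $\sharp J\le K_n$, the vector $\boldsymbol\delta$ is supported on $\{0\}\cup J$. So (4.2) and the orthogonality of $r_J$ and $h_J$ give

$$
\tfrac12\|\boldsymbol\delta\|_2^2\le\|h_J\|_n^2\le2R(J),\qquad-Q(J)=\|h_J\|_n^2=\langle h_J,y\rangle_n\le3Ud\|\boldsymbol\delta\|_1 .
$$

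It follows that $\|\boldsymbol\delta\|_1\le6(\sharp J+1)Ud$.

Let $N=\lceil d^{-3/4}\rceil$, which is smaller than $\sqrt n$ and $K_n$. Since $\boldsymbol\Gamma$ is diagonal, $|\langle h_J,x_j\rangle_n|\le Bd\|\boldsymbol\delta\|_1\le Ud/4$ whenever $\sharp J\le N$ and $j\in J^c$. By statement 3, some $j\in J^c$ then has $|\langle r_J,x_j\rangle_n|\ge Ud/4$. As $\hat s_j^2\le2$, each of the first $N$ steps lowers $Q$ by at least $U^2d^2/32\ge H\pi d^2/64$. Also $Q(\emptyset)\le0$. Comparing the criterion at $\hat k$ and $N$ gives

$$
-2R(\hat J_{\hat k})\le Q(\hat J_{\hat k})\le Q(\hat J_N)+3\pi s_a(N+1)d^2\le(6s_a-H/64)\,\pi Nd^2 .
$$

Since $H\to\infty$, we get $R(\hat J_{\hat k})\ge d^{5/4}/\log n$ with probability tending to one. This is of larger order than $\rho=d^{3/2}$.

## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113, 301–413.

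Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics* 36, 64–94.

Cao, Y.-S., Imori, S. and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: Theory and optimality. arXiv:2505.06531.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5, 173–187.

Imori, S. and Ing, C.-K. (2025). Prediction and variable selection in high-dimensional misspecified regression models under covariate shift. Manuscript; cited here as described by Cao, Imori and Ing (2025).

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *The Annals of Statistics* 48, 1959–1980.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 227–244.

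Stankewitz, B. (2024). Early stopping for $L^2$-boosting in high-dimensional linear models. *The Annals of Statistics* 52; arXiv:2210.07850.

van de Geer, S. A. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3, 1360–1392.
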